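# A Short Proof of the Weakest Constraint Qualification Theorems in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Stein and Volk (J. Optim. Theory Appl., 2023) determined, for continuously differentiable problems in finite dimensions with the componentwise order, the weakest constraint qualifications under which several types of local Pareto optimal points satisfy Kuhn–Tucker conditions. We give a short proof of all six of their assertions which needs only elementary analysis and the Farkas lemma. Its main ingredient is an explicit series of smoothed norms, which replaces the smoothing of a monotone envelope. An appendix treats two questions of Stein and Volk. It identifies the weakest constraint qualification for local Geoffrion proper Pareto optimal points, and it separates the weak from the proper multiobjective Guignard constraint qualification for $m\geqq2$ objectives in dimension $m+3$.

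**Keywords** Weakest constraint qualification · Guignard constraint qualification · Multiobjective Kuhn–Tucker condition · Proper Pareto optimality

**Mathematics Subject Classification** 90C29 · 90C46

## 1 Introduction

This note concerns the multiobjective problem

$$\min f(x)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid g(x)\leqq0,\ h(x)=0\}\qquad(MOP)$$

with continuously differentiable constraints $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$. The constraints, a point $\bar x\in X$ and the number $m$ of objectives are fixed. The objective ranges over the set $\mathcal F$ of functions $f:\mathbb R^n\to\mathbb R^m$ that are continuously differentiable at $\bar x$. All notions below are invariant under translations, so we take $\bar x=0$ and $f(0)=0$.

For vectors, $\leqq$ and $<$ are understood componentwise, and $y\le z$ means $y\leqq z$ with $y\ne z$. The largest and smallest entries of $y$ are $\max y$ and $\min y$. We write $e$ for the all-ones vector in $\mathbb R^m$, $\|\cdot\|$ for the Euclidean norm, and $Df=\nabla f(0)^\top\in\mathbb R^{m\times n}$ for the derivative of $f$ at $0$.

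For $m=1$, Gould and Tolle [5] proved that Guignard's constraint qualification is the weakest one for local minimizers; sharp local minimizers are studied in [16]. Haeser and Ramos [6] found the multiobjective counterpart for local weak Pareto optimal points. Stein and Volk [15, Ths. 5.1–5.3] settled six further combinations of optimality and Kuhn–Tucker notions. Theirs is the only proof of the complete result known to us.

We keep the general scheme of these papers, in which a violated constraint qualification is turned into an objective without multipliers. The simplification has three parts.

- In [6, 15] the objective is built from a monotone envelope. For its smoothing, [15] refers to the proof of [13, Th. 6.11], which uses two successive integral averages. We write the objective down as one series. Its differentiability follows from the Weierstrass test, and a single term gives the required inequality.
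- The case analysis behind the bipolar identity [15, Lem. 4.4a] is replaced by the fact that a matrix with positive entries maps every $y\le0$ to a negative vector. No calculus of generalized polar cones is needed.
- The stationarity results and theorems of the alternative which [15] imports are derived from one formula for a lower limit and one application of the Farkas lemma.

Section 2 contains the definitions and these two derivations. Section 3 recalls the constraint qualifications, and Sect. 4 proves the main theorem. Section 5 offers final remarks. The appendix, on which the main proof does not depend, addresses two questions from [15, Sect. 6].

## 2 Preliminaries

Let the rows of $G$ be the gradients at $0$ of the active inequality constraints, and put $H=\nabla h(0)^\top$. The tangent cone and the linearization cone at $0$ are

$$T=\{d\mid \exists\,\tau^\ell\searrow0,\ x^\ell\in X:\ x^\ell/\tau^\ell\to d\},\qquad L=\{d\mid Gd\leqq0,\ Hd=0\}.$$

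With a matrix $A\in\mathbb R^{m\times n}$ we associate a weak, a proper and a strong system in the unknown $d\in\mathbb R^n$:

$$W(A):\ Ad<0,\qquad\quad P(A):\ Ad\le0,\qquad\quad S(A):\ Ad\leqq0,\ d\ne0.$$

### 2.1 Optimality Notions

Parts c and d of the next definition go back to [7] and [8], respectively. The names are those used in [15].

**Definition 2.1** For $f\in\mathcal F$, the point $0$ is

(a) *local weak Pareto optimal* if no $x\in X$ near $0$ satisfies $f(x)<0$,

(b) *local Pareto optimal* if no $x\in X$ near $0$ satisfies $f(x)\le0$,

(c) *local Ishizuka–Tuan proper Pareto optimal* if it is local Pareto optimal and $P(Df)$ has no solution in $T$,

(d) *strict local Pareto optimal of order one* if there is an $\alpha>0$ such that, for all $x\in X\setminus\{0\}$ near $0$, the set $\{y\mid y\geqq f(x)\}$ misses the ball with centre $0$ and radius $\alpha\|x\|$.

We denote the sets of $f\in\mathcal F$ with these properties by $\mathcal F_{LWPO}$, $\mathcal F_{LPO}$, $\mathcal F_{LITPO}$ and $\mathcal F_{StrLPO}$. By definition,

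$$\mathcal F_{LITPO}\subseteq\mathcal F_{LPO}\subseteq\mathcal F_{LWPO}.\tag{1}$$

### 2.2 Stationarity

The following known facts (see [14] and [9, Th. 4.1]) can both be read off from the number

$$\sigma(f)=\liminf_{x\to0,\ x\in X\setminus\{0\}}\frac{\max f(x)}{\|x\|},$$

which is $+\infty$ if $0$ is isolated in $X$.

**Lemma 2.1** *Let $f\in\mathcal F$.*

*(a) $W(Df)$ has no solution in $T$ if and only if $\sigma(f)\geqq0$. This is the case for every $f\in\mathcal F_{LWPO}$.*

*(b) $S(Df)$ has no solution in $T$ if and only if $\sigma(f)>0$. This is the case exactly for $f\in\mathcal F_{StrLPO}$.*

*Proof* The quotient defining $\sigma(f)$ equals $\max(Df\,x/\|x\|)+o(1)$. The cluster points of $x/\|x\|$ as $x\to0$ in $X\setminus\{0\}$ are precisely the unit vectors of $T$. Compactness of the unit sphere therefore gives

$$\sigma(f)=\min\{\max(Df\,t)\mid t\in T,\ \|t\|=1\},$$

with $\min\emptyset=+\infty$. This proves the first statement of each part.

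For $f\in\mathcal F_{LWPO}$ we have $\max f(x)\geqq0$ for all $x\in X$ near $0$, and hence $\sigma(f)\geqq0$. Finally, the distance from $0$ to $\{y\mid y\geqq f(x)\}$ is the norm of the positive part of $f(x)$. It lies between $(\max f(x))^+$ and $\sqrt m\,(\max f(x))^+$, so Definition 2.1d is equivalent to $\sigma(f)>0$. □

### 2.3 Kuhn–Tucker Points

**Definition 2.2** A *multiplier* for $f\in\mathcal F$ is a triple $(\lambda,\mu,\nu)$ with

$$Df^\top\lambda+G^\top\mu+H^\top\nu=0,\qquad\lambda\geqq0,\quad\mu\geqq0.$$

The point $0$ is a *weak Kuhn–Tucker point* if some multiplier has $\lambda\ne0$, and a *proper Kuhn–Tucker point* if some multiplier has $\lambda>0$. It is a *strong Kuhn–Tucker point* if some multiplier has $\lambda>0$ and $\mu>0$ and, in addition, $\operatorname{rank}(Df^\top,G^\top,H^\top)=n$.

We use the Farkas lemma [11] in the following form: $b^\top d\geqq0$ holds for all $d$ with $Bd\leqq0$ and $Hd=0$ if and only if $b+B^\top y+H^\top\nu=0$ for some $y\geqq0$ and some $\nu$. The next result is known as well (see [11] and, for the strong case, [4, Th. 3.4]). Its proof is Tucker's classical summation argument.

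**Lemma 2.2** *The point $0$ is a weak, proper or strong Kuhn–Tucker point for $f\in\mathcal F$ if and only if $W(Df)$, $P(Df)$ or $S(Df)$, respectively, has no solution in $L$.*

*Proof* Put $C=\{d\in L\mid Df\,d\leqq0\}$. By the Farkas lemma, a row of $Df$ or $G$ vanishes on $C$ if and only if some multiplier gives it a positive weight. Both $C$ and the set of multipliers are closed under addition.

Hence $0$ is a weak Kuhn–Tucker point if and only if some row of $Df$ vanishes on $C$, that is, no $d\in C$ has $Df\,d<0$. It is a proper one if and only if all rows of $Df$ vanish on $C$, that is, no $d\in C$ has $Df\,d\le0$.

A multiplier with $\lambda>0$ and $\mu>0$ exists if and only if $C$ equals its subset $\ker Df\cap\ker G\cap\ker H$. The rank condition says that this subset is $\{0\}$. Both hold together exactly when $C=\{0\}$. □

## 3 Multiobjective Guignard Constraint Qualifications

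The following are the conditions of [15, Def. 4.1], with the generalized bipolar cones written out. The first of them is due to [6].

**Definition 3.1** Let $V$ range over $\mathbb R^{n\times m}$. The *weak*, *proper* and *strong multiobjective Guignard constraint qualifications* at $0$ require the following.

(a) WMOGCQ: if $V^\top t\not>0$ for all $t\in T$, then $V^\top d\not>0$ for all $d\in L$.

(b) PMOGCQ: if $V^\top t\ngeq0$ for all $t\in T$, then $V^\top d\ngeq0$ for all $d\in L$.

(c) SMOGCQ: if $V\ne0$ and $V^\top t\ngeqq0$ for all $t\in T\setminus\{0\}$, then $V^\top d\ngeqq0$ for all $d\in L\setminus\{0\}$.

The restriction $V\ne0$ in part c may be dropped. Indeed, the case $V=0$ asks that $T=\{0\}$ imply $L=\{0\}$. If $T=\{0\}$ and $d\in L\setminus\{0\}$, then the nonzero matrix $V=de^\top$ already violates c.

With $A=-V^\top$, the three conditions therefore say the same thing about the systems $W(A)$, $P(A)$ and $S(A)$, respectively:

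$$\text{for every }A\in\mathbb R^{m\times n},\text{ if the system has no solution in }T,\text{ then it has none in }L.\tag{2}$$

## 4 Weakest Constraint Qualifications

The next lemma is the only nonlinear construction in the proof. The idea of adding one scalar function to all components of a linear objective is taken from [6, 15], and a sequence of radii as in (3) occurs already in [5]. For $m=1$ the statement is a known description of regular normals, see [13, Th. 6.11] and [12, Th. 1.30]. Series of small smooth perturbations are familiar from smooth variational principles [1]. What shortens the argument here is the explicit choice (4).

**Lemma 4.1** *Suppose that $W(A)$ has no solution in $T$. Then there is a continuously differentiable function $F:\mathbb R^n\to\mathbb R^m$ with $F(0)=0$, $DF=A$ and*

$$\max F(x)>0\quad\text{for all }x\in X\setminus\{0\}.$$

*Proof* After multiplying $A$ by a positive constant, we may assume $\|Ax\|\leqq\|x\|$ for all $x$. Lemma 2.1a, applied to the function $x\mapsto Ax$, provides radii $r_j>0$, $j=1,2,\dots$, with

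$$\max(Ax)\geqq-2^{-j}\|x\|\quad\text{for all }x\in X\text{ with }\|x\|<r_j.\tag{3}$$

Define

$$F(x)=Ax+\eta(x)\,e,\qquad\eta(x)=\sum_{j=1}^\infty2^{-j}\Big(\sqrt{9\|x\|^2+r_j^2}-r_j\Big).\tag{4}$$

Each bracket is smooth, vanishes at $0$ together with its gradient, and is positive elsewhere. Its gradient has norm at most $3$. By the Weierstrass test the series of gradients converges uniformly, so $\eta$ is continuously differentiable with $\eta(0)=0$ and $\nabla\eta(0)=0$. Thus $F(0)=0$ and $DF=A$.

Let $x\in X\setminus\{0\}$. We have to show $\eta(x)>-\max(Ax)$, which is clear if $\max(Ax)\geqq0$. Otherwise choose $j\geqq1$ with

$$2^{-j}\|x\|<-\max(Ax)\leqq2^{1-j}\|x\|.$$

Then (3) forces $r_j\leqq\|x\|$, and the $j$th term of the series alone gives

$$\eta(x)>2^{-j}(3\|x\|-r_j)\geqq2^{1-j}\|x\|\geqq-\max(Ax).\qquad\square$$

A constraint qualification is the weakest one for a property when it is equivalent to that property. Accordingly, part a of the main theorem comprises [15, Ths. 5.1 and 5.2a] together with [6, Th. 4.1]. Part b is [15, Th. 5.2b], and part c is [15, Th. 5.3a–c].

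**Theorem 4.1** (Stein and Volk)

*(a) Let $\mathcal O$ be any one of the classes $\mathcal F_{LWPO}$, $\mathcal F_{LPO}$ and $\mathcal F_{LITPO}$. The WMOGCQ holds if and only if $0$ is a weak Kuhn–Tucker point for every $f\in\mathcal O$.*

*(b) The PMOGCQ holds if and only if $0$ is a proper Kuhn–Tucker point for every $f\in\mathcal F_{LITPO}$.*

*(c) The SMOGCQ holds if and only if $0$ is a weak Kuhn–Tucker point for every $f\in\mathcal F_{StrLPO}$. The same equivalence holds with "proper" or "strong" in place of "weak".*

*Proof* We begin with sufficiency. Let $f$ belong to $\mathcal F_{LWPO}$, $\mathcal F_{LITPO}$ or $\mathcal F_{StrLPO}$. By Lemma 2.1 and Definition 2.1c, the respective system $W(Df)$, $P(Df)$ or $S(Df)$ has no solution in $T$. Under the corresponding condition (2) it has none in $L$. By Lemma 2.2, the point $0$ is a weak, proper or strong Kuhn–Tucker point, respectively. This covers all cases, because of (1) and because strong Kuhn–Tucker points are proper and proper ones are weak.

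For necessity, suppose that the constraint qualification in question fails. By (2) there is a matrix $A$ whose corresponding system has a solution $d\in L$ but no solution in $T$. In each of the three cases, $W(A)$ then has no solution in $T$. Let $F$ be the function from Lemma 4.1.

In part a we have $Ad<0$. Choose $\varepsilon>0$ so small that the invertible matrix $M=I+\varepsilon ee^\top$ satisfies $M^{-1}Ad<0$, and put

$$f=M^{-1}F.$$

All entries of $M$ are positive, so $y\le0$ implies $My<0$. Thus $f(x)\le0$ with $x\in X$ would give $F(x)<0$, and $Df\,t\le0$ with $t\in T$ would give $At<0$. Both are impossible, so $f\in\mathcal F_{LITPO}\subseteq\mathcal O$. Since $Df\,d<0$, Lemma 2.2 shows that $0$ is not a weak Kuhn–Tucker point.

In part b take $f=F$. The point $0$ is Pareto optimal for $F$, and $P(A)$ has no solution in $T$, so $f\in\mathcal F_{LITPO}$. Since $Df\,d\le0$, Lemma 2.2 shows that $0$ is not a proper Kuhn–Tucker point.

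In part c we have $Ad\leqq0$ and may assume $\|d\|=1$. By Lemma 2.1b, the function $f_0(x)=Ax$ satisfies $\sigma(f_0)>0$. Choose $0<\varepsilon<\sigma(f_0)$ and put

$$f(x)=Ax-\varepsilon(d^\top x)\,e.$$

Then $\sigma(f)\geqq\sigma(f_0)-\varepsilon>0$, so $f\in\mathcal F_{StrLPO}$. Since $Df\,d=Ad-\varepsilon e<0$, Lemma 2.2 shows that $0$ is not a weak Kuhn–Tucker point. Hence it is neither a proper nor a strong one. □

Both perturbations in this proof originate in [15]. The one in part c appears in the proof of [15, Lem. 4.4b]. Up to scaling and the choice of parameter, $M^{-1}$ is the transformation in [15, eq. (25)]. Recognizing it as the inverse of a positive matrix is what removes the case analysis made there.

## 5 Final Remarks

The sufficiency proof uses only differentiability of $f$ at $0$. In the necessity proof, the objective in part c is linear. The objectives in parts a and b have $0$ as a global Pareto optimal point. Their components are convex, since $\eta$ is convex and $M^{-1}e=e/(1+m\varepsilon)$. Theorem 4.1 thus remains true for any class $\mathcal F$ of functions differentiable at $0$ that contains the continuously differentiable functions with convex components.

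The series in (4) cannot be replaced by a quadratic term, or by any other $C^2$ term. To see this, take $m=1$, $n=2$ and $g(x)=-x_1^4-x_2^3$. Then $T=\{d\mid d_2\geqq0\}$ and $L=\mathbb R^2$, so the WMOGCQ fails. If a $C^2$ function $f$ has a local minimum on $X$ at $0$, then $Df=(0,c)$ with $c\geqq0$. Along the boundary of $X$ we obtain

$$0\leqq f(s,-|s|^{4/3})=-c|s|^{4/3}+O(s^2)\quad\text{as }s\to0,$$

so $c=0$ and $0$ is a Kuhn–Tucker point. No $C^2$ objective detects the failure.

## A Two Questions of Stein and Volk

In [15, Sect. 6] it is asked which constraint qualification is the weakest to guarantee positive objective multipliers at local Geoffrion proper Pareto optimal points.

The point $0$ is *local Geoffrion proper Pareto optimal* [3] if there is a $K>0$ such that, for each $x\in X$ near $0$ and each $i$ with $f_i(x)<0$, some $j$ satisfies $-f_i(x)\leqq Kf_j(x)$. Equivalently,

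$$\min f(x)+K\max f(x)\geqq0\quad\text{for all }x\in X\text{ near }0.\tag{5}$$

Let $\mathcal F_{LGPO}$ be the set of $f\in\mathcal F$ with this property. The proof below uses the known connection between proper efficiency and augmented or modified Tchebycheff scalarizations [2, 10].

**Theorem A.1** *The WMOGCQ holds if and only if $0$ is a proper Kuhn–Tucker point for every $f\in\mathcal F_{LGPO}$. The same equivalence holds with "weak" in place of "proper".*

*Proof* Assume the WMOGCQ and (5), and put $M=I+ee^\top/(mK)$. For $x\in X$ near $0$ and $y=f(x)$ we have

$$\max(My)=\max y+\frac{e^\top y}{mK}\geqq\max y+\frac{\min y}{K}\geqq0.$$

Hence $Mf\in\mathcal F_{LWPO}$, and Theorem 4.1a gives a multiplier $(\lambda,\mu,\nu)$ for $Mf$ with $\lambda\ne0$. Then $(M\lambda,\mu,\nu)$ is a multiplier for $f$ with $M\lambda>0$.

If the WMOGCQ fails, take $M=I+\varepsilon ee^\top$ and $f=M^{-1}F$ from the proof of Theorem 4.1a. For this $f$, the point $0$ is not a weak Kuhn–Tucker point. For $x\in X$ and $y=f(x)$,

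$$0\leqq\max F(x)=\max y+\varepsilon e^\top y\leqq\varepsilon\min y+(1+\varepsilon(m-1))\max y.$$

So (5) holds with $K=1/\varepsilon+m-1$, and $f\in\mathcal F_{LGPO}$. □

The second question is whether the WMOGCQ and the PMOGCQ coincide. The following example shows that in general they do not. It does not decide the particular case $n=3$, $m=2$ raised in [15].

**Example A.1** Let $m\geqq2$ and $n=m+3$. Write $x=(u,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^{m+1}$, and consider

$$g(x)=(-u,\ w^4-u^2\|z\|^2)^\top$$

without equality constraints. The feasible set is a closed cone, so $T=X$, while $L=\{x\mid u\geqq0\}$.

Suppose that $d=(u,w,z)\in L$ solves $W(A)$. After a small perturbation we may assume $u>0$. Since $A$ has only $m$ rows, its kernel contains a vector $(0,0,\bar z)$ with $\bar z\ne0$. For large $s$, the point $(u,w,z+s\bar z)$ lies in $T$ and solves $W(A)$. Hence the WMOGCQ holds.

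Now let $Ax=(u,w,0,\dots,0)^\top$. The vector $(0,-1,0)\in L$ solves $P(A)$. On the other hand, $x\in T$ and $Ax\leqq0$ imply $u=0$, then $w=0$, and so $Ax=0$. Thus $P(A)$ has no solution in $T$, and the PMOGCQ fails.
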